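\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbf E}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{The $\epsilon$-Capacity of Every Finite State Channel with Full Feedback Is a Finite Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the $\epsilon$-capacity of every finite-alphabet finite-state channel with full output feedback, for every initial state distribution and every $0\le\epsilon<1$. The state may be hidden and driven by the input, and the channel may be decomposable. With $|\cS|$ states, the $\epsilon$-capacity takes at most $2^{|\cS|-1}$ values, and this number is attained. Each value is the limit of the normalized maximal directed information of one of finitely many strongly connected channels constructed from the given one. For rational transition probabilities, the list of candidate values can be computed to any accuracy. At every other positive rate, the optimal probability of correct decoding converges to the value of an explicit control problem. The same results hold when the feedback is any time-invariant deterministic function of the output, provided that the full output is fed back during an initial training period that grows without bound, however slowly, and is sublinear in the block length. Without training, every feedback function that is not one-to-one admits a three-state channel with infinitely many $\epsilon$-capacities.
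\end{abstract}

\begin{IEEEkeywords}
Feedback capacity, $\epsilon$-capacity, directed information, code-tree, decomposable channel, strong converse.
\end{IEEEkeywords}

\section{Introduction}
Without feedback, the capacity of an indecomposable finite-state channel (FSC) is a limit of normalized mutual informations \cite{BBT,Gallager}. Permuter, Weissman and Goldsmith \cite{PWG} carried Gallager's method over to an encoder that observes a function $z_i=f(y_i)$ of each output. They gave bounds for a general FSC, and their main theorem asserts that an indecomposable FSC without intersymbol interference (ISI) has capacity
\begin{equation}\label{e_pwg}
C=\lim_{N\to\infty}\frac1N\max_{Q(x^N\|z^{N-1})}I(X^N\to Y^N).
\end{equation}
No such formula covers all FSCs. Suppose that a fair coin decides, once and for all, whether the channel is a noiseless binary channel or has constant output. The limit in (\ref{e_pwg}) is $1/2$. The $\epsilon$-capacity, which is the largest rate achievable with error probability $\epsilon$, is $0$ for $\epsilon<1/2$ and $1$ otherwise. This suggests splitting the state space into closed classes and assigning a rate to each, but that is not enough either. Section \ref{s_sharp} gives a channel with one closed class whose $\epsilon$-capacity takes $2^{|\cS|-1}$ values. Rates have to be assigned to \emph{sets} of states, which represent what the encoder knows.

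Directed information is due to Massey \cite{Massey}, and causal conditioning was developed by Kramer \cite{Kramer}. Tatikonda and Mitter \cite{TM} extended the information-spectrum formula of Verd\'u and Han \cite{VH} to feedback. That formula is very general, but it optimizes over all input processes and exhibits no finite structure. Formulas of the type (\ref{e_pwg}) were obtained for a class of stationary channels \cite{Kim}, for strongly connected unifilar channels \cite{Trapdoor}, and for strongly connected channels whose state is known at the encoder \cite{SSP}. The survey \cite{Survey} presents the theory for strongly connected channels. Dabora and Goldsmith \cite{DG} treated indecomposable channels with ISI, and Shrader and Permuter \cite{SP} found the capacity when the error must vanish for every initial state.

The dependence on $\epsilon$ is understood for mixtures of memoryless channels without feedback \cite{Ahlswede,Winkelbauer,YHN}. In a mixture, the component is drawn before transmission starts. In a general FSC the encoder influences where the state ends up, may never learn the state, and may take irreversible risks at any time in the block. For this reason the capacity with a given initial state can encode undecidable problems \cite{EP}.

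In this paper we remove all structural assumptions on the FSC and find the $\epsilon$-capacity with full feedback, for every $\epsilon$ and every initial distribution. To each nonempty set $B$ of states we attach a \emph{critical rate} $c(B)$, which is a limit of the type (\ref{e_pwg}) for an auxiliary strongly connected channel. At any other rate $R$, the optimal probability of correct decoding converges to the best probability of steering the state into a known set $B$ with $c(B)>R$. Our main contribution is this formula, together with its consequence that the $\epsilon$-capacity has finitely many steps. We know of no earlier result of this kind for channels with a hidden, input-driven state.

For a general $f$ the formula holds under either of two conditions: the inputs and the feedback determine the posterior of the state, or the full output is fed back during a slowly growing training period. If neither holds, we prove only the converse half, and the formula can fail. In fact, for partial feedback without training, (\ref{e_pwg}) itself can fail under the hypotheses stated in the preprint \cite{PWG} (Example \ref{ex_pwg}).

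The proofs use several known ideas. Conditioning on correct decoding is the change-of-measure method of \cite{GE,TW}. Invariant measures for partially observable Markov decision processes (POMDPs) were used by Venel and Ziliotto \cite{VZ}. Chatterjee, Saona and Ziliotto \cite{CSZ} used the fact that an almost-sure long-run payoff is inherited by later supports. Asadi, Chatterjee and Lurie \cite{ACL} reduced long-run average reward to reaching a safe family of supports, for POMDPs in which the state is revealed with positive probability at each step. Training through feedback is classical for compound channels \cite{SP}. The new step is Lemma \ref{l_hit}: even if the state is never revealed, a code can succeed only if the posterior at some time concentrates on a set from which its rate can be kept up forever.

Section \ref{s_model} sets up the model, and Section \ref{s_main} lists the results. Section \ref{s_prop} develops the tools. Sections \ref{s_ach} and \ref{s_conv} prove achievability and the converse, and Section \ref{s_cap} combines them. Section \ref{s_comp} treats computation, Section \ref{s_sharp} gives the examples, and Section \ref{s_concl} closes with open questions.

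\section{Channel Models and Preliminaries}\label{s_model}
The alphabets $\mathcal X,\cY,\cS$ are finite, logarithms are to base $2$, and $x_i^j=(x_i,\dots,x_j)$, $x^j=x_1^j$. An FSC is a kernel $W(y,s'|x,s)$. Given the message and the whole past including $X_i$, the pair $(Y_i,S_i)$ has law $W(\cdot,\cdot|X_i,S_{i-1})$. The feedback is $Z_i=f(Y_i)$, and it is \emph{full} if $f$ is one-to-one. The terminals know the law $\pi$ of $S_0$. A known initial state is the case $\pi=\delta_s$.

An \emph{encoder with training length $t$} has the form
\begin{equation}
X_i=x_i\big(U,\,Y^{\min(i-1,t)},\,Z^{i-1}\big),
\end{equation}
where $U$ is a finite random variable independent of $S_0$. The model of \cite{PWG} is $t=0$. With full feedback, $t$ plays no role. In a code of length $N$ and rate $R$, the variable $U=M$ is uniform on $\lceil2^{NR}\rceil$ messages, and the decoder forms $\hat M(Y^N)$. Let $p_N^t(\pi,R)$ be the largest value of $\Pr\{\hat M=M\}$. For a given sequence $(t_N)$, the $\epsilon$-capacity is
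\begin{equation}
C_\epsilon(\pi)=\sup\Big\{R>0:\ \liminf_{N\to\infty}p_N^{t_N}(\pi,R)\ge1-\epsilon\Big\},\qquad 0\le\epsilon<1,
\end{equation}
with $\sup\emptyset=0$. The capacity is $C_0(\pi)$.

A \emph{code-tree} is a map $T$ from finite feedback strings to $\mathcal X$, used as $X_i=T(Z^{i-1})$. Its subtree after $z$ is $T^z(\cdot)=T(z\,\cdot)$. The set $\cT$ of code-trees is compact and metrizable in the product topology. Since $Y_i$ depends on $(U,Y^{i-1})$ only through $(X^i,Y^{i-1})$, every encoder satisfies
\begin{equation}
I(X^N\to Y^N)\triangleq\sum_{i=1}^NI(X^i;Y_i|Y^{i-1})=I(U;Y^N).
\end{equation}
Let $I_N^t(\pi)$ be the maximum of this quantity over encoders with training length $t$. An encoder with $t=0$ is a random code-tree, so $I_N^0(\pi)$ is the maximum in (\ref{e_pwg}); see \cite[Sec.~V-A]{PWG}. We often use the standard fact that conditioning on a variable with $a$ values changes a mutual information by at most $\log a$.

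A nonempty set $K\subseteq\cS$ is \emph{closed} if no input can move the state out of it. A \emph{closed class} is a minimal closed set. The restriction of $W$ to a closed class is strongly connected. For closed $K$ put $\overline C_N(K)=\frac1N\max_{s\in K}I_N^0(\delta_s)$. The chain rule and conditioning on $S_k$ give, for $t=0$,
\begin{equation}\label{e_split}
I(U;Y^N)\le I(U;Y^k)+\log|\cS|+\sum_s\Pr\{S_k=s\}\,I_{N-k}^0(\delta_s).
\end{equation}
Thus $N\overline C_N(K)+\log|\cS|$ is subadditive, and we may define
\begin{equation}\label{e_upper}
\overline C(K)=\lim_{N\to\infty}\overline C_N(K)=\inf_N\Big[\overline C_N(K)+\frac{\log|\cS|}N\Big],
\qquad
\gamma(W)=\min_{K\text{ closed class}}\overline C(K).
\end{equation}

Let $\Delta$ be the simplex of laws on $\cS$, written as row vectors, and let $W_{xy}$ be the matrix $[W(y,s'|x,s)]_{s,s'}$. Put $P(y|b,x)=bW_{xy}\mathbf 1$, and $b^{xy}=bW_{xy}/P(y|b,x)$ when the denominator is positive. The \emph{posterior} is defined by $b_0=\pi$ and $b_i=b_{i-1}^{X_iY_i}$. Under every encoder, it is the law of $S_i$ given $(U,Y^i)$.

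\begin{definition}
The feedback is \emph{sufficient for $\pi$} if, on histories of positive probability, $b_i$ is a function of $(x^i,z^i)$. A sequence $t_N=o(N)$ is \emph{adequate for $\pi$} if $t_N\to\infty$ or the feedback is sufficient for $\pi$.
\end{definition}

Thus $t_N=0$ is adequate for full feedback, and for feedback that reveals the current state. It is also adequate when $s_0$ is known and $s_i$ is a function of $(s_{i-1},x_i,z_i)$.

We now construct the auxiliary channels. If the state lies in $B$, then after input $x$ and feedback $z$ it lies in
\begin{equation}
\Gamma(B,x,z)=\{s':\ W(y,s'|x,s)>0\text{ for some }s\in B,\ y\in f^{-1}(z)\}.
\end{equation}
Let $\cB$ be a nonempty family of nonempty subsets of $\cS$. An input $x$ is \emph{safe at} $B\in\cB$ if $\Gamma(B,x,z)\in\cB\cup\{\emptyset\}$ for all $z$. The family is \emph{viable} if each member has a safe input. For instance, the family of all nonempty sets is viable. A tree $T$ is \emph{safe from} $B$ if, for every feedback sequence, the sets $B_0=B$ and $B_i=\Gamma(B_{i-1},T(z^{i-1}),z_i)$ stay in $\cB\cup\{\emptyset\}$.

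\begin{definition}
For viable $\cB$, the \emph{guarded channel} $W_\cB$ is the following FSC with states $(s,B)$, $s\in B\in\cB$, and feedback function $f$. On input $x$, let $x^*=x$ if $x$ is safe at $B$. Otherwise let $x^*$ be the first safe input in a fixed order. Draw $(y,s')$ from $W(\cdot,\cdot|x^*,s)$, output $y$, and move to $(s',\Gamma(B,x^*,f(y)))$. The \emph{critical rate} of a nonempty set $B\subseteq\cS$ is
\begin{equation}\label{e_c}
c(B)=\max_{\cB\ni B,\ \cB\text{ viable}}\gamma(W_\cB).
\end{equation}
\end{definition}

An encoder for $W$ can run the guard itself, because the second coordinate is computed from the inputs and the feedback. Hence every encoder for $W_\cB$ and every $B\in\cB$ yield an encoder for $W$ with the same training length. For each $s\in B$, the law of $(U,Y^N)$ from $s$ is then the same as it was from $(s,B)$. We call this \emph{simulating the guard}.

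\begin{definition}
Let $\phi\ge0$ be a function on the nonempty subsets of $\cS$. Its \emph{steering value} is $V[\phi]=\sup_kV_k[\phi]$, where
\begin{equation}\label{e_V}
V_0[\phi](b)=\max_B\phi(B)\,b(B),\qquad
V_{k+1}[\phi](b)=\max_x\sum_yP(y|b,x)\,V_k[\phi](b^{xy}).
\end{equation}
We write $V[\phi\ge R]$ and $V[\phi>R]$ for the steering values of the corresponding indicator functions.
\end{definition}

So $V[c\ge R](\pi)$ is the supremum of the probability of winning the following game. A controller who sees the outputs runs the channel for finitely many steps and names a set $B$ with $c(B)\ge R$. It wins if the current state is in $B$.

\section{Main Results}\label{s_main}
The first three items hold for every FSC, every $f$, every $\pi$ and every adequate $(t_N)$. In particular, they hold for full feedback with no training.
\begin{itemize}
\item {\bf $\epsilon$-capacity} (Theorem \ref{t_main}): If $R>0$ is not a critical rate, then $p_N^{t_N}(\pi,R)\to V[c\ge R](\pi)$. For all $0\le\epsilon<1$,
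\begin{equation}\label{e_main}
C_\epsilon(\pi)=\max\big\{r:\ r\text{ is a critical rate and }V[c\ge r](\pi)\ge1-\epsilon\big\}.
\end{equation}
\item {\bf Number of steps} (Theorems \ref{t_count} and \ref{t_sharp}): As $\epsilon$ and $\pi$ vary, $C_\epsilon(\pi)$ takes at most $2^{|\cS|-1}$ values. The bound is attained for every $|\cS|$.
\item {\bf Directed information} (Theorem \ref{t_main}): The limit of $\frac1NI_N^{t_N}(\pi)$ exists and equals $V[c](\pi)$.
\item {\bf Computation} (Theorem \ref{t_comp}): For rational $W$ and any $f$, one algorithm computes all critical rates to any accuracy.
\item {\bf Partial feedback without training} (Theorem \ref{t_partial}): With $t_N=0$, every FSC has finitely many $\epsilon$-capacities if and only if $f$ is one-to-one.
\end{itemize}

\section{Properties of Steering Values and Sustained Rates}\label{s_prop}
Call a function $\phi$ \emph{viable} if for each $B$ there is an $x$ such that $\phi(\Gamma(B,x,z))\ge\phi(B)$ whenever $\Gamma(B,x,z)\ne\emptyset$. The indicators of $\phi\ge R$ and $\phi>R$ are then viable too. The function $c$ is viable: take a safe input for a maximizing family in (\ref{e_c}).

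\begin{lemma}\label{l_super}
{\it Supermartingale property.} If $\phi$ is viable, then under every encoder $V[\phi](b_i)$ is a bounded supermartingale with respect to $(U,Y^i)$.
\end{lemma}
\begin{IEEEproof}
Let $B$ attain $V_0[\phi](b)$, and let $x$ be given by viability. Then
\[
V_1[\phi](b)\ge\phi(B)\sum_y(bW_{xy})\big(\Gamma(B,x,f(y))\big)\ge\phi(B)\,b(B)=V_0[\phi](b).
\]
By induction, $V_k[\phi]$ is nondecreasing in $k$. It is bounded by $\max\phi$. Letting $k\to\infty$ in (\ref{e_V}) gives $V[\phi](b)\ge\sum_yP(y|b,x)V[\phi](b^{xy})$ for every $x$.
\end{IEEEproof}

The proofs pass through a second rate attached to $B$, which involves no training.

\begin{definition}
A nonempty set $B$ \emph{sustains} $r$ if there are a probability space $(\Omega,Q)$, a random code-tree $T$ on it, and events $A(y^n)\subseteq\Omega$ indexed by the finite output strings, with the following properties.
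\begin{itemize}
\item[(S1)] For each $s\in B$, if $\omega\sim Q$ and the channel starts in $s$ and is driven by the tree of $\omega$, then $\Pr_s\{\omega\in A(Y^n)\}\to1$.
\item[(S2)] $\max_{y^n}Q(A(y^n))=O(2^{-nr})$.
\end{itemize}
Let $\cB_r$ be the family of sets that sustain $r$, and let $\rho(B)=\sup\{r:B\in\cB_r\}$.
\end{definition}

Every set sustains $0$. The property passes to smaller rates and to nonempty subsets.

\begin{lemma}\label{l_viable}
{\it Sustained rates are inherited.} If $B\in\cB_r$, then $\cB_r$ is viable, and $Q$-almost every tree in the definition is safe from $B$ with respect to $\cB_r$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\kappa=Q\{T(\emptyset)=x\}>0$ and $B'=\Gamma(B,x,z)\ne\emptyset$. We claim that $B'$ sustains $r$, with the law $Q'=Q(\cdot\,|T(\emptyset)=x)$, the tree $T^z$, and the events $A'(y^n)=\bigcup_{y}A(yy^n)$. Property (S2) loses only the factor $|\cY|/\kappa$. For $s'\in B'$, choose $s\in B$ and $y\in f^{-1}(z)$ with $W(y,s'|x,s)>0$. Restricting to the event $\{T(\emptyset)=x,\ Y_1=y,\ S_1=s'\}$ gives
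\[
{\Pr}_s\{\omega\notin A(Y^{n+1})\}\ \ge\ \kappa\,W(y,s'|x,s)\ {\Pr}'_{s'}\{\omega\notin A'(Y^n)\},
\]
where $\Pr'$ refers to $Q'$ and $T^z$. This proves (S1). Hence $x$ is safe at $B$. The argument applies to every member of $\cB_r$, so $\cB_r$ is viable.

By iteration, whenever the event $\{T(z^{i-1})=x_i,\ i\le k\}$ has positive probability, the set reached from $B$ along $(x^k,z^k)$ lies in $\cB_r\cup\{\emptyset\}$. There are countably many such events, and every tree outside the null ones is safe.
\end{IEEEproof}

\begin{lemma}\label{l_code}
{\it Random coding.} If $B\in\cB_r$ and $0<R<r$, there are rate-$R$ codes without training, made of trees safe from $B$ with respect to $\cB_r$, whose error probability tends to zero from every $s\in B$. Moreover, $\rho\le c$, and $\rho$ is viable.
\end{lemma}
\begin{IEEEproof}
Draw $\omega_m\sim Q$ independently for the messages $m$, and send $m$ with the tree of $\omega_m$. Decode to the unique $m$ with $\omega_m\in A(Y^n)$, if there is one. The expected error from $s\in B$ is at most
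\[
{\Pr}_s\{\omega\notin A(Y^n)\}+\lceil2^{nR}\rceil\max_{y^n}Q(A(y^n))\longrightarrow0.
\]
All the trees are almost surely safe. So some realization with safe trees has an error, summed over $s\in B$, that is no larger than the mean of this sum.

Next let $K$ be a closed class of $W_{\cB_r}$, and pick $(s,B')\in K$. The codes just constructed for $B'$ never trigger the guard, so they are reliable on $K$ from $(s,B')$. Fano's inequality gives $\overline C(K)\ge r$. Hence $c(B)\ge\gamma(W_{\cB_r})\ge r$, and $\rho\le c$.

Finally, given $B$, choose $r<\rho(B)$ such that $\rho$ takes no value in $[r,\rho(B))$. An input that is safe at $B$ for $\cB_r$ leads only to sets with $\rho\ge\rho(B)$.
\end{IEEEproof}

The next lemma goes in the opposite direction: it extracts sustained rates from arbitrary encoders. It is proved in Appendix \ref{a_stat}.

\begin{lemma}\label{l_stat}
{\it Stationary bound.} Fix $\pi$ and $t_N=o(N)$. For each $N$ in an infinite set, take an encoder with training length $t_N$ and an event $E_N$, determined by $(U,Y^N)$, with $\log\Pr(E_N)=o(N)$. Let $\mu_N$ be the average over $t_N\le i<N$ of the law of $b_i$ given $E_N$. Then along a subsequence $\mu_N$ converges weakly to a law $\mu$ on $\Delta$, and
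\begin{equation}\label{e_stat}
\limsup\frac1NI(U;Y^N|E_N)\le\int\rho(\supp b)\,d\mu(b).
\end{equation}
Here the mutual information is computed under $\Pr(\cdot\,|E_N)$.
\end{lemma}

\begin{lemma}\label{l_hit}
{\it Success forces concentration.} Fix $\pi$, $R>0$, $\delta\in(0,1)$ and $t_N=o(N)$. For any sequence of rate-$R$ codes with training lengths $t_N$, let
\[
G_N=\{b_i(B)>1-\delta\text{ for some }i\le N\text{ and some }B\text{ with }\rho(B)\ge R\}.
\]
Then $\Pr\{\hat M=M\}\le\Pr(G_N)+o(1)$.
\end{lemma}
\begin{IEEEproof}
Put $E_N=\{\hat M=M\}\setminus G_N$, and suppose that $\Pr(E_N)\ge\eta>0$ for infinitely many $N$. Given $E_N$, the message is a function of $Y^N$, and each message has probability at most $2^{-NR}/\eta$. Therefore
\[
I(M;Y^N|E_N)=H(M|E_N)\ge NR+\log\eta.
\]
The laws $\mu_N$ are carried by the closed set $\{b:\ b(B)\le1-\delta\text{ whenever }\rho(B)\ge R\}$, and so is their limit. Every $b$ in this set has $\rho(\supp b)<R$, because $b(\supp b)=1$. Thus the right side of (\ref{e_stat}) is less than $R$, while the left side is at least $R$. This contradiction shows that $\Pr(E_N)\to0$.
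\end{IEEEproof}

\begin{lemma}\label{l_best}
{\it The best state.} Every closed set $K$ contains a state $s_K$ with $\rho(\{s_K\})\ge\overline C(K)$.
\end{lemma}
\begin{IEEEproof}
Some $s\in K$ attains the maximum in $\overline C_N(K)$ for infinitely many $N$. Apply Lemma \ref{l_stat} to the maximizing encoders, with $\pi=\delta_s$, $t_N=0$ and $E_N$ the sure event. The limit $\mu$ is carried by laws supported in $K$. Hence some $B\subseteq K$ has $\rho(B)\ge\overline C(K)$, and any $s_K\in B$ will do.
\end{IEEEproof}

\section{Proof of Achievability}\label{s_ach}
Call a rate $r>0$ \emph{available from $B$} if for each $\eta>0$ there is a $t$ such that, for all large $N$, some rate-$r$ code with training length $t$ has error at most $\eta$ from every $s\in B$. The proof has three steps.
\begin{itemize}
\item {\it Steering.} The encoder first moves the state into a known set $B$, and then sends at a rate available from $B$.
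\item {\it A zero--one law.} Below the rate $\gamma(W)$, steering succeeds with probability close to one from every initial distribution.
\item {\it Guarding.} Applied to a guarded channel, this makes every rate below $c(B)$ available from $B$.
\end{itemize}

\subsection{The two-phase scheme}
\begin{lemma}\label{l_two}
Suppose that, for each $B$, every rate in $(0,\phi(B))$ is available from $B$. Then for all $\pi$ and $R>0$,
\begin{equation}\label{e_two}
\sup_t\liminf_{N\to\infty}p_N^t(\pi,R)\ge V[\phi>R](\pi),\qquad
\sup_t\liminf_{N\to\infty}\frac1NI_N^t(\pi)\ge V[\phi](\pi).
\end{equation}
The hypothesis holds for $\phi=\rho$. If the feedback is sufficient for $\pi$, then for $\phi=\rho$ both bounds hold with $t=0$.
\end{lemma}
\begin{IEEEproof}
Fix $k$ and a small $\eta>0$.

{\bf Steering phase:} During the first $k$ uses the encoder ignores the message and follows the maximizers in the recursion for $V_k[\phi>R](\pi)$. Each input depends only on the time and the current posterior. So the decoder can compute $b_k$, and the encoder can do so if $t\ge k$. By a fixed rule, both select a set $B$ attaining $V_0[\phi>R](b_k)$.

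{\bf Data phase:} If $\phi(B)>R$, take a code of length $N-k$, with a fixed rate in $(R,\phi(B))$ and error at most $\eta$ from each $s\in B$. For large $N$ it has at least $\lceil2^{NR}\rceil$ messages. Keep that many, choosing those with the smallest error summed over $s\in B$. The error from each $s\in B$ is then at most $|\cS|\eta$. If $\phi(B)\le R$, send anything.

The message is independent of $(Y^k,S_k)$, so the probability of success is at least $(1-|\cS|\eta)V_k[\phi>R](\pi)$. The total training length does not depend on $N$. Letting $\eta\to0$ and taking the supremum over $k$ proves the first bound.

For the second bound, steer according to $V_k[\phi]$. Let $U$ consist of one independent uniform message for each $B$ with $\phi(B)>0$. Send the message of the selected set by a code of rate $(1-\eta)\phi(B)$ with error at most $\eta$ from each $s\in B$. Then
\begin{align*}
I(U;Y^N)&\stackrel{(a)}{\ge}I(U;Y_{k+1}^N|Y^k,S_k)-\log|\cS|\\
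&\stackrel{(b)}{\ge}(1-\eta)^2(N-k)\,V_k[\phi](\pi)-1-\log|\cS|.
\end{align*}
Step (a) uses the chain rule and conditioning on $S_k$. Step (b) is Fano's inequality, applied to each $(y^k,s_k)$ with $s_k\in B$.

For $\phi=\rho$, Lemma \ref{l_code} provides data-phase codes without training. If the feedback is sufficient, the encoder also computes $b_0,\dots,b_k$ without training.
\end{IEEEproof}

\subsection{A zero--one law}
\begin{lemma}\label{l_01}
For every FSC $W$, every rate in $(0,\gamma(W))$ is available from $\cS$.
\end{lemma}
\begin{IEEEproof}
Assume that $\gamma=\gamma(W)>0$. Put $V=V[\rho\ge\gamma]$ and $v=\inf_{b\in\Delta}V(b)$. We show that $v=1$.

First, $v>0$. Each closed class $K$ contains a state $s_K$ with $\rho(\{s_K\})\ge\gamma$, by Lemma \ref{l_best}. There is a $\kappa>0$ such that, from each state, some input word leads to one of the $s_K$ with probability at least $\kappa$. Given $\pi$, use the word of its most likely state. Lemma \ref{l_super} and $V(b)\ge b(s_K)$ give $V(\pi)\ge\kappa/|\cS|$.

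Suppose that $v<1$, and put $\delta=(1-v)/2$. Choose $R\in(0,\gamma)$ such that $\rho$ takes no value in $[R,\gamma)$. The conditions $\rho>R$, $\rho\ge R$ and $\rho\ge\gamma$ then coincide. Fix any $\pi$. By Lemma \ref{l_two}, there are rate-$R$ codes with a fixed training length that succeed with probability at least $3v/4$ for large $N$. By Lemma \ref{l_hit}, they have $\Pr(G_N)\ge v/2$ for large $N$.

Stop the supermartingale $V(b_i)$ at the first time the condition defining $G_N$ holds, or at time $N$ if there is no such time. Its stopped value is at least $1-\delta$ on $G_N$ and at least $v$ elsewhere. Hence
\[
V(\pi)\ge v+(1-\delta-v)\Pr(G_N)\ge v+\frac{v(1-v)}4 .
\]
Since $\pi$ was arbitrary, this contradicts the definition of $v$.

Thus $V[\rho>r]=1$ for every $r<\gamma$. Apply Lemma \ref{l_two} with $\pi$ uniform. An error of at most $\eta/|\cS|$ under this $\pi$ is an error of at most $\eta$ from each state.
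\end{IEEEproof}

\begin{theorem}\label{t_ach}
If $t_N\to\infty$, then for all $\pi$ and $R>0$,
\[
\liminf_{N\to\infty}p_N^{t_N}(\pi,R)\ge V[c>R](\pi),\qquad
\liminf_{N\to\infty}\frac1NI_N^{t_N}(\pi)\ge V[c](\pi).
\]
\end{theorem}
\begin{IEEEproof}
Given $B$, let $\cB$ attain the maximum in (\ref{e_c}). Apply Lemma \ref{l_01} to the FSC $W_\cB$, and simulate the guard starting from $B$. This shows that every rate in $(0,c(B))$ is available from $B$ on $W$. Now use Lemma \ref{l_two} with $\phi=c$, noting that $p_N^t$ and $I_N^t$ are nondecreasing in $t$.
\end{IEEEproof}

\section{Upper Bound on the Probability of Correct Decoding}\label{s_conv}
The converse does not require adequacy. In particular, it holds for every $f$ without training.

\begin{theorem}\label{t_conv}
If $t_N=o(N)$, then for all $\pi$ and $R>0$,
\begin{align}
\limsup_{N\to\infty}p_N^{t_N}(\pi,R)&\le V[\rho\ge R](\pi)\le V[c\ge R](\pi),\label{e_conv1}\\
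\limsup_{N\to\infty}\frac1NI_N^{t_N}(\pi)&\le V[\rho](\pi)\le V[c](\pi).\label{e_conv2}
\end{align}
\end{theorem}
\begin{IEEEproof}
The right-hand inequalities follow from $\rho\le c$. For optimal codes and any $\delta\in(0,1)$,
\[
p_N^{t_N}(\pi,R)\stackrel{(a)}{\le}\Pr(G_N)+o(1)\stackrel{(b)}{\le}\frac{V[\rho\ge R](\pi)}{1-\delta}+o(1).
\]
Step (a) is Lemma \ref{l_hit}. Step (b) is the maximal inequality for the nonnegative supermartingale $V[\rho\ge R](b_i)$, which exceeds $1-\delta$ at some time on $G_N$. Letting $\delta\to0$ gives (\ref{e_conv1}).

For (\ref{e_conv2}), take maximizing encoders along a subsequence that attains the upper limit, and apply Lemma \ref{l_stat} with $E_N$ the sure event. The upper limit is at most
\[
\int\rho(\supp b)\,d\mu\stackrel{(a)}{\le}\int V_0[\rho]\,d\mu\stackrel{(b)}{=}\lim\int V_0[\rho]\,d\mu_N\stackrel{(c)}{\le}V[\rho](\pi).
\]
Step (a) takes $B=\supp b$ in (\ref{e_V}). Step (b) uses the continuity of $V_0[\rho]$. Step (c) uses $V_0\le V$ and Lemma \ref{l_super}.
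\end{IEEEproof}

\section{The $\epsilon$-Capacity of a General FSC}\label{s_cap}
\begin{theorem}\label{t_main}
Let $W$, $f$ and $\pi$ be arbitrary, and let $(t_N)$ be adequate for $\pi$. Then for every $R>0$,
\begin{equation}\label{e_sand}
V[c>R](\pi)\le\liminf_{N\to\infty}p_N^{t_N}(\pi,R)\le\limsup_{N\to\infty}p_N^{t_N}(\pi,R)\le V[c\ge R](\pi).
\end{equation}
The $\epsilon$-capacity is given by (\ref{e_main}) for all $0\le\epsilon<1$, and $\frac1NI_N^{t_N}(\pi)\to V[c](\pi)$.
\end{theorem}
\begin{IEEEproof}
If $t_N\to\infty$, then (\ref{e_sand}) and the last assertion follow from Theorems \ref{t_ach} and \ref{t_conv}.

To handle sufficient feedback, we first compare the steering values of $\rho$ and $c$. Choose $R'>R$ such that neither function takes a value in $(R,R']$. The same two theorems, with training length $\lfloor\sqrt N\rfloor$ and rate $R'$, give
\[
V[c>R]=V[c>R']\le V[\rho\ge R']=V[\rho>R],\qquad V[c]\le V[\rho].
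\]
So the last part of Lemma \ref{l_two} gives the required lower bounds with no training.

Let $r$ be the maximum in (\ref{e_main}). It exists because $V[c\ge\min c]=1$. If $0<R<r$, then $V[c>R](\pi)\ge V[c\ge r](\pi)\ge1-\epsilon$. If $R>r$, the family $\{c\ge R\}$ is either empty or equal to $\{c\ge r'\}$ for a critical rate $r'>r$. In both cases $V[c\ge R](\pi)<1-\epsilon$. Now (\ref{e_sand}) gives $C_\epsilon(\pi)=r$.
\end{IEEEproof}

\begin{theorem}\label{t_count}
The smallest critical rate is $\gamma(W)$, and the largest is $\overline C(\cS)$. There are at most $2^{|\cS|-1}$ distinct critical rates.
\end{theorem}
\begin{IEEEproof}
For the family of all nonempty sets, the guard never acts. The first coordinates of a closed class of this guarded channel form a closed set of $W$, which contains a closed class of $W$. Hence $c(B)\ge\gamma(W)$ for all $B$.

Next, for every closed set $K$ of $W$,
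\begin{equation}\label{e_meet}
B\cap K\ne\emptyset\quad\Longrightarrow\quad c(B)\le\overline C(K).
\end{equation}
Indeed, for viable $\cB\ni B$, the states of $W_\cB$ with first coordinate in $K$ form a nonempty closed set. It contains a closed class $\tilde K$, and simulating the guard gives $\overline C(\tilde K)\le\overline C(K)$.

Taking $K=\cS$ gives $c\le\overline C(\cS)$. Equality holds at some singleton, by Lemmas \ref{l_best} and \ref{l_code}. Now take a closed class $K$ with $\overline C(K)=\gamma(W)$. Every set that meets $K$ has $c(B)=\gamma(W)$, and at most $2^{|\cS|-1}-1$ nonempty sets miss $K$.
\end{IEEEproof}

Because there are finitely many steps, the error probability always jumps at capacity, even when the strong converse fails.

\begin{corollary}
If $(t_N)$ is adequate for $\pi$, there is an $\epsilon_0>0$ such that $C_\epsilon(\pi)=C_0(\pi)$ for all $\epsilon<\epsilon_0$. At every rate above capacity, the lower limit of the error probability is at least $\epsilon_0$.
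\end{corollary}
\begin{IEEEproof}
Take $\epsilon_0=1-V[c>C_0(\pi)](\pi)$. It is positive by (\ref{e_main}), and both claims follow from (\ref{e_sand}).
\end{IEEEproof}

Formula (\ref{e_pwg}) is recovered when there is a single step.

\begin{corollary}\label{c_one}
Let $t_N=o(N)$, and let $f$ be one-to-one or $t_N\to\infty$. Then $C_\epsilon(\pi)$ is independent of both $\epsilon$ and $\pi$ if and only if $\gamma(W)=\overline C(\cS)$. In that case
\[
C_\epsilon(\pi)=\lim_{N\to\infty}\frac1NI_N^{t_N}(\pi)=\overline C(\cS).
\]
The condition holds for strongly connected FSCs and for indecomposable FSCs without ISI.
\end{corollary}
\begin{IEEEproof}
If $\gamma(W)=\overline C(\cS)$, then $c$ is constant and Theorem \ref{t_main} applies. Conversely, a state $s$ with $c(\{s\})=\overline C(\cS)$ has $C_0(\delta_s)=\overline C(\cS)$. A state $s$ in a closed class attaining $\gamma(W)$ has $C_0(\delta_s)=\gamma(W)$, by (\ref{e_meet}).

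For a strongly connected channel, the only closed class is $\cS$. For an indecomposable channel without ISI, the states form a Markov chain that does not depend on the encoder and has one closed class $K$. By (\ref{e_split}),
\[
\overline C(\cS)\le\overline C(K)+\max_s\Pr\{S_k\notin K|S_0=s\}\log|\cY|
\]
for every $k$, and the last term vanishes as $k\to\infty$.
\end{IEEEproof}

\section{Computing the Critical Rates}\label{s_comp}
\begin{theorem}\label{t_comp}
There is an algorithm that, given a rational FSC, a feedback function and a rational $\eta>0$, computes every $c(B)$ to within $\eta$.
\end{theorem}

The proof is in Appendix \ref{a_comp}. It uses rationality to decide which transition probabilities are zero. This cannot be decided for entries given as computable reals, which is the setting of the negative results in \cite{BSP,GBSP}.

By Theorem \ref{t_main}, each $\epsilon$-capacity of a rational FSC with full feedback is therefore a computable real number. However, no algorithm can always tell \emph{which} critical rate is the capacity. To see this, we use a construction like that of \cite{EP}. Take a rational probabilistic automaton with constant output. Add an input that sends accepting states to an absorbing noiseless binary channel, and all other states to an absorbing state with constant output. The capacity is $1$ if the supremum of the acceptance probabilities is $1$, and it is $0$ otherwise. Whether this supremum is $1$ is undecidable \cite{GO}.

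\section{Sharpness and Partial Feedback}\label{s_sharp}
We use the following observation twice. For any set $\mathcal O\subseteq\cY^N$, a rate-$R$ code has $\Pr\{\hat M=M,\ Y^N\in\mathcal O\}\le|\mathcal O|\,2^{-NR}$.

\begin{theorem}\label{t_sharp}
For each $n\ge1$ there are an FSC with $n+1$ states and a law $\pi$ such that, for every $f$ and every $(t_N)$,
\[
C_\epsilon(\pi)=\log\big(1+\lfloor2^n\epsilon\rfloor\big),\qquad0\le\epsilon<1.
\]
\end{theorem}
\begin{IEEEproof}
Let $\cS=\{0,\dots,n\}$, with $\pi(0)=2^{-n}$ and $\pi(s)=2^{-s}$ for $s\ge1$. For nonempty $B\subseteq\{1,\dots,n\}$, define $m_B$ by $\pi(B)=1-(m_B-1)2^{-n}$. The numbers $m_B$ run through $2,\dots,2^n$. The inputs are the pairs $(B,a)$ with $1\le a\le m_B$. If the state is in $B$, it stays fixed and the output is $a$. Otherwise the output is $1$ and the next state is $0$.

Fix $m\in\{2,\dots,2^n\}$. Using only the set $B$ with $m_B=m$, we achieve every $R<\log m$ with probability of success at least $1-(m-1)2^{-n}$.

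For the converse, fix a message. Consider the input word that the encoder produces when every output equals the symbol $a$ just sent. The true inputs follow this word until the state fails to lie in the chosen set, and from then on all outputs are $1$. So an output of at least $m$ requires $S_0\in B$, where $(B,a)$ is the first letter of the word with $a\ge m$. This has probability at most $1-(m-1)2^{-n}$. Otherwise $Y^N\in\{1,\dots,m-1\}^N$. Hence for $R>\log(m-1)$ the probability of success is at most $1-(m-1)2^{-n}+o(1)$. For $R>n$ it tends to zero. These bounds give the formula.
\end{IEEEproof}

\begin{theorem}\label{t_partial}
Fix $\cY$ and $f$, and let $t_N=0$. If $f$ is one-to-one, every FSC has finitely many $\epsilon$-capacities. Otherwise there is a three-state FSC with a known initial state for which
\[
C_\epsilon=\frac1{\lceil\log(1/\epsilon)\rceil},\qquad0<\epsilon<1.
\]
\end{theorem}
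\begin{IEEEproof}
The first claim follows from Theorem \ref{t_main}. For the second, use only two outputs $y^{(0)}\ne y^{(1)}$ with the same image under $f$, so that the feedback is constant. The states are \textsf{wait}, \textsf{on} and \textsf{off}, starting in \textsf{wait}. The inputs $0$ and $1$ leave the state unchanged. A third input $\star$ moves \textsf{wait} to \textsf{on} with probability $1/2$ and otherwise leaves it in place. It moves the other two states to \textsf{off}. The output is $y^{(1)}$ exactly when the state is \textsf{on} and the input is $1$.

For $R<1/k$, send $k$ copies of the word consisting of $\star$, then $1$, then the message bits. The decoder reads the bits after the first $y^{(1)}$, and succeeds with probability at least $1-2^{-k}$.

For $R>1/(k+1)$ with $k\ge0$, choose $R'\in(1/(k+1),R)$. In a given codeword, the run of bits after the $j$th star is sent in state \textsf{on} with probability $2^{-j}$, and these events are disjoint. At most $k$ runs are longer than $NR'$, and together they have probability at most $1-2^{-k}$. In all other cases, the symbols $y^{(1)}$ lie in a window of length at most $NR'$. There are at most $N2^{NR'}$ such output words. So the probability of success is at most $1-2^{-k}+o(1)$. These bounds give the formula.
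\end{IEEEproof}

Finally, training cannot be dropped from Corollary \ref{c_one}, even for the class of channels studied in \cite{PWG}.

\begin{example}\label{ex_pwg}
Let $S_1,S_2,\dots$ be independent fair bits, so that the channel is indecomposable and has no ISI. The input is $(g_i,a_i)\in\{0,1\}^2$ and the output is $(z_i,y_i')$. Here $z_i=s_{i-1}\oplus s_i$ is the feedback. The symbol $y_i'$ equals $a_i$ if $g_i=s_{i-1}$, and is an erasure otherwise. Let $t=0$.

An encoder that knows $s_0$ can track the state and choose $y_i'$ freely among three symbols. Thus $\overline C(\cS)\ge\log3$. Now fix any random tree $T$. Under either initial state, $Z^N$ is uniform and independent of $T$. Given $(T,Z^N)$, position $i$ is erased for exactly one of the two initial states. The expected erasure fractions therefore satisfy $e_0+e_1=1$, and
\[
I(T;Y^N|S_0=s)\le\sum_iH(Y_i'|S_0=s)\le N(2-e_s).
\]
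So the worse initial state carries at most $3/2<\log3$ bits per use. This contradicts the equality of the best-state and worst-state rates in Theorem~16 of the preprint \cite{PWG}. Moreover, for the nonstationary law $\pi=(0.99,0.01)$, Fano's inequality gives $C_0(\pi)\le3/2$, while $\liminf\frac1NI_N^0(\pi)\ge0.99\log3>3/2$. So (\ref{e_pwg}) fails here. The reason is that $S_n$ forgets $s_0$, but the pair $(S_n,Z^n)$ does not.
\end{example}

\section{Conclusion and Future Work}\label{s_concl}
With full feedback, the first-order performance of block codes on any FSC is described by finitely many directed-information rates and the probabilities of steering to them. A steering phase followed by a data phase is asymptotically optimal at every noncritical rate. The same holds for any time-invariant deterministic feedback that is sufficient or is supplemented by a growing, sublinear training period.

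Two questions remain. For partial feedback without training there can be infinitely many steps, and we do not know which functions of $\epsilon$ can occur. At a critical rate, (\ref{e_sand}) only brackets the probability of success. Its exact behavior there would require a second-order analysis.

\appendices
\section{Proof of Lemma \ref{l_stat}}\label{a_stat}
{\it Step 1: A Markov description.} Let $\Omega=\Delta\times\cT$, which is compact and metrizable. For $\omega=(b,T)$ put
\[
P_\omega(y^k)=b\,W_{x_1y_1}\cdots W_{x_ky_k}\mathbf1,\qquad x_j=T\big(f(y_1),\dots,f(y_{j-1})\big).
\]
This is continuous in $\omega$, and so is the entropy $h(\omega)$ of the first output under $P_\omega$. When $P_\omega(y)>0$, let $\Phi(\omega,y)=(b^{xy},T^{f(y)})$ with $x=T(\emptyset)$. Otherwise let $\Phi(\omega,y)=\omega$. Define a Markov kernel by
\[
(\Pi\psi)(\omega)=\sum_yP_\omega(y)\,\psi(\Phi(\omega,y)).
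\]
If $\psi$ is continuous, then so is $\Pi\psi$. Indeed, $\Phi(\cdot,y)$ is continuous where $P_\omega(y)>0$, and at the other points $\psi$ is bounded while its weight tends to zero.

Extend each encoder beyond time $N$ by a fixed input letter. For $i\ge t_N$, let $T_i$ be the tree that the encoder follows after time $i$, given $(U,Y^i)$. Put $\omega_i=(b_i,T_i)$. Then
\[
\Pr\{Y_{i+1}^{i+k}=y^k\,|\,U,Y^i\}=P_{\omega_i}(y^k),\qquad\omega_{i+1}=\Phi(\omega_i,Y_{i+1})\quad\text{a.s.}
\]

{\it Step 2: Conditioning has little local effect.} A tilde denotes a quantity computed under $\tilde P=\Pr(\cdot\,|E_N)$. For $n\ge N$, the divergence between the conditioned and unconditioned laws of $(U,Y^n)$ is $-\log\Pr(E_N)$. Fix $k$, and let $\tilde P_{i,k}$ be the law of $Y_{i+1}^{i+k}$ given $(U,Y^i)$ under $\tilde P$. By the chain rule,
\[
\sum_{i=t_N}^{N-1}\tilde{\E}\,D(\tilde P_{i,k}\|P_{\omega_i})\le-k\log\Pr(E_N)=o(N),
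\]
because each one-step divergence is counted at most $k$ times. Let $\tau$ be uniform on $\{t_N,\dots,N-1\}$ and independent of everything else. Pinsker's and Jensen's inequalities give
\begin{equation}\label{e_tv}
\tilde{\E}\sum_{y^k}\big|\tilde P_{\tau,k}(y^k)-P_{\omega_\tau}(y^k)\big|\longrightarrow0.
\end{equation}

Let $\nu_N$ be the law of $\omega_\tau$ under $\tilde P$. Pass to a subsequence along which $\nu_N\to\nu$ weakly. Then $\mu_N$ converges to the first marginal $\mu$ of $\nu$. For continuous $\psi$, (\ref{e_tv}) with $k=1$ gives $\tilde{\E}\psi(\omega_{\tau+1})=\int\Pi\psi\,d\nu_N+o(1)$. Telescoping gives $\tilde{\E}\psi(\omega_{\tau+1})=\int\psi\,d\nu_N+O(1/N)$. Hence $\nu$ is invariant under $\Pi$, and $q(y^k)=\int P_\omega(y^k)\,d\nu$ defines a stationary process.

{\it Step 3: Bounding the information.} By (\ref{e_tv}), the law of $Y_{\tau+1}^{\tau+k}$ under $\tilde P$ converges to the $k$-dimensional marginal of $q$. Cut the outputs after time $t_N$ into blocks of length $k$, and average over the $k$ possible offsets. This gives
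\[
\tilde H(Y^N)\le(t_N+k)\log|\cY|+\frac1k\sum_{i=t_N}^{N-1}\tilde H(Y_{i+1}^{i+k})
\le\frac Nk\tilde H(Y_{\tau+1}^{\tau+k})+o(N),
\]
where the second inequality uses the concavity of entropy. Also, by (\ref{e_tv}) and the uniform continuity of entropy,
\[
\tilde H(Y^N|U)\ge\sum_{i=t_N}^{N-1}\tilde{\E}\,H(\tilde P_{i,1})=N\int h\,d\nu+o(N).
\]
Subtract, let $N\to\infty$, and then let $k\to\infty$. With $\bar H(q)$ the entropy rate of $q$, we obtain
\begin{equation}\label{e_J}
\limsup\frac1NI(U;Y^N|E_N)\le\bar H(q)-\int h\,d\nu.
\end{equation}

{\it Step 4: The information density of the limit.} From now on, $(\omega_i,Y_{i+1})_{i\ge0}$ denotes the stationary chain in which $\omega_0\sim\nu$, the output $Y_{i+1}$ is drawn from $P_{\omega_i}$, and $\omega_{i+1}=\Phi(\omega_i,Y_{i+1})$. Its output process has law $q$, and $P_{\omega_0}(Y^n)=\prod_{i<n}P_{\omega_i}(Y_{i+1})$.

By Birkhoff's theorem, $-\frac1n\log P_{\omega_0}(Y^n)$ converges almost surely to a shift-invariant variable with mean $\int h\,d\nu$. The Shannon--McMillan--Breiman theorem for stationary, not necessarily ergodic, finite-alphabet processes \cite[Ch.~3]{Gray} states that $-\frac1n\log q(Y^n)$ converges almost surely and in $L^1$ to a shift-invariant variable with mean $\bar H(q)$. Therefore
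\[
J=\lim_{n\to\infty}\frac1n\log\frac{P_{\omega_0}(Y^n)}{q(Y^n)}
\]
exists almost surely and is shift-invariant, and its mean is the right side of (\ref{e_J}).

Let $j(\omega)=\E[J|\omega_0=\omega]$. Invariance and the Markov property give $\E[J|\omega_0,Y^n]=j(\omega_n)$, which tends to $J$ in $L^1$ by martingale convergence. By stationarity, $\E|J-j(\omega_n)|$ does not depend on $n$. Hence $J=j(\omega_0)$ almost surely.

{\it Step 5: Sustained rates.} It remains to show that $j(\omega)\le\rho(\supp b)$ for $\nu$-almost every $\omega=(b,T)$. If not, there are a set $B$, a rational $r>\rho(B)$ and a $\theta>0$ such that
\[
F=\{\omega:\ j(\omega)>r,\ \supp b=B,\ b(s)\ge\theta\text{ for all }s\in B\}
\]
has $\nu(F)>0$. Put $Q=\nu(\cdot\,|F)$ and
\[
A(y^n)=\{\omega:\ P_\omega(y^n)>2^{nr}q(y^n)\}.
\]
Markov's inequality gives $Q(A(y^n))\le2^{-nr}/\nu(F)$; if $q(y^n)=0$, the set is null. This is (S2). For $\omega\in F$ and $s\in B$ we have $P_{(\delta_s,T)}\le P_\omega/\theta$. Hence
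\[
{\Pr}_s\{\omega\notin A(Y^n)\}\le\frac{\Pr\{\omega_0\in F,\ \omega_0\notin A(Y^n)\}}{\theta\,\nu(F)}\longrightarrow0,
\]
because $J>r$ almost surely on $\{\omega_0\in F\}$. This is (S1). So $B$ sustains $r$, contrary to $r>\rho(B)$. Integrating $j\le\rho(\supp b)$ and using (\ref{e_J}) proves (\ref{e_stat}). \hfill$\blacksquare$

\section{Proof of Theorem \ref{t_comp}}\label{a_comp}
The viable families, the guarded channels and their closed classes can all be listed from the zero pattern of $W$. By (\ref{e_c}), it is enough to compute $\overline C(\cS)$ for an arbitrary rational FSC. Equation (\ref{e_upper}) gives computable upper bounds that converge to it. We construct matching lower bounds.

For viable $\cB$, let
\[
L_n(\cB)=\frac1n\min_{B\in\cB}\ \max_{Q_B}\ \min_{s\in B}I(T;Y^n|S_0=s),
\]
where $Q_B$ ranges over the laws of depth-$n$ trees $T$ that are safe from $B$. This number is computable, since it involves only maxima of explicit continuous functions over simplices. We claim that
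\begin{equation}\label{e_low}
\overline C(\cS)=\sup_{n,\cB}\Big[L_n(\cB)-\frac{|\cS|+\log|\cS|}n\Big].
\end{equation}

Fix $n$ and $\cB$, and start the channel in a state $s\in B_1\in\cB$. Let $U$ consist of independent trees $T_{j,B}$, for $1\le j\le m$ and $B\in\cB$, drawn from the maximizing laws $Q_B$. In the $j$th block of length $n$, the encoder uses $T_{j,B_j}$, and it obtains $B_{j+1}$ from $B_j$ by iterating $\Gamma$. By safety, $S_{(j-1)n}\in B_j\in\cB$. Write $\mathbf Y_j$ for the outputs of block $j$. Then
\begin{align*}
I(U;\mathbf Y_j|\mathbf Y^{j-1})
&\stackrel{(a)}{\ge}I(U;\mathbf Y_j|\mathbf Y^{j-1},S_{(j-1)n},B_j)-|\cS|-\log|\cS|\\
&\stackrel{(b)}{\ge}nL_n(\cB)-|\cS|-\log|\cS|.
\end{align*}
Step (a) conditions on a variable with at most $|\cS|2^{|\cS|}$ values. Step (b) holds because the trees of block $j$ are independent of the conditioning variables. Summing over $j$ and letting $m\to\infty$ shows that the right side of (\ref{e_low}) is at most $\overline C(\cS)$.

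If $\overline C(\cS)=0$, the reverse inequality follows from $L_n\ge0$. Otherwise, let $0<r<\overline C(\cS)$. By Lemmas \ref{l_best} and \ref{l_viable}, the family $\cB_r$ is nonempty and viable. For each $B\in\cB_r$, let $Q_B$ be the law of the tree of a uniform message in a code from Lemma \ref{l_code}. Fano's inequality gives $\liminf_nL_n(\cB_r)\ge R$ for every $R<r$. This proves (\ref{e_low}).

The algorithm evaluates the bounds (\ref{e_upper}) and (\ref{e_low}) for $n=1,2,\dots$, with increasing precision, until they are within $\eta$ of each other. \hfill$\blacksquare$

\end{document}
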